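# Type-II Error Bounds for Test Supermartingales of a Simple Null from Majorizing Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of a simple null $P_0$ from i.i.d. data has type-II exponent at most $D(Q)=\mathrm{KL}(P_0\|Q)$ against an alternative $Q$. We determine how closely this ceiling can be approached when $Q$ is unknown. The class of alternatives is arbitrary apart from one exponential-moment hypothesis, which holds for uniformly bounded log-likelihood ratios and for bounded Gaussian shifts in any dimension.

The answer is a truncated majorizing-measure integral $J_t(\mu,Q)$ of a prior $\mu$. Every prior yields a test martingale whose log type-II error at horizon $t$ is at most $-tD(Q)+CJ_t(\mu,Q)$. Every sequential test of level at most $\frac12$ yields a prior for which its log type-II error is at least $-tD(Q)+cJ_t(\mu,Q)$. Both bounds hold at all horizons and alternatives at once, up to a remainder $O(\sqrt{t\log\log t})$, with constants depending only on the hypothesis.

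Under the same hypothesis, the minimax gap to the ceiling at a fixed horizon is $o(t)$ exactly when the centred log-likelihood ratios are totally bounded in $L^2(P_0)$. It is $O(\sqrt t)$ exactly when they index a bounded Gaussian process. For pregaussian classes we identify the coefficient of $\sqrt t$.

## 1 Introduction

The observations $X_1,X_2,\dots$ are i.i.d., and the null says that their law is $P_0$. A test supermartingale $(W_t)$ rejects at
$$\tau_\alpha:=\inf\{t\in\mathbb N: W_t>1/\alpha\},$$
and Ville's inequality bounds its level by $\alpha$. If the true law is $Q$, the probability of no rejection by time $t$ cannot decay with a better exponent than $D(Q)=\mathrm{KL}(P_0\|Q)$. For a sequential test $\tau$ we study the *gap* to this ceiling,
$$r_t(\tau,Q):=\log\mathbb P_Q(\tau>t)+tD(Q),$$
when $Q$ is only known to lie in a class $\mathcal H_1$.

Forré [Fo26a] bounds the type-II error of a given betting sequence from hypotheses on its lower tail. For a composite alternative he records the ceiling $\inf_{\mathcal H_1}D$, and leaves open whether a design ignorant of $Q$ can approach it [Fo26a, Rem. 6.3]. We answer this question and determine the size of the gap. All our results assume Hypothesis 2.2, an exponential-moment condition on the log-likelihood ratios. It does not restrict the dimension or entropy of the class and does not require convexity.

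### One integral, in both directions

Let $g_Q$ be $\log\frac{dQ}{dP_0}$ centred under $P_0$, and let $\sigma(Q)$ be its $L^2(P_0)$ norm. For a prior $\mu$ put
$$J_t(\mu,Q)=\int_0^{\sigma(Q)}\min\Big\{t\varepsilon,\ \sqrt{t\log\tfrac1{\mu(B(g_Q,\varepsilon))}}\Big\}\,d\varepsilon ,$$
where $B$ denotes an $L^2(P_0)$ ball. The main result, Theorem 3.6, has two halves.

* From any prior $\mu$ we build one test martingale with gap at most $CJ_t(\mu,Q)$, for all $t$ and $Q$.
* From any sequential test of level at most $\frac12$ we extract one prior $\mu$ such that the gap of that test is at least $cJ_t(\mu,Q)$, for all $t$ and $Q$.

At a fixed level, both hold up to $O(1+\sigma(Q)\sqrt{t\log\log t})$. To this accuracy they describe every attainable trade-off between alternatives and horizons. The martingale bets on small powers of ratios of *two alternatives*, and these bets serve as the links of a chaining argument.

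### Three regimes

Section 4 draws the consequences for the minimax gap at a fixed horizon.

* The gap is linear in $t$ unless $\{g_Q\}$ is totally bounded. Total boundedness is also necessary and sufficient for the ceiling to be attained on every subclass.
* If the metric entropy is of order $\varepsilon^{-p}$ with $p>2$, the gap is of order $t^{p/(p+2)}$.
* The gap is $O(\sqrt t)$ if and only if the Gaussian process indexed by $\{g_Q\}$ is bounded. For a pregaussian class the coefficient of $\sqrt t$ is a quantile of its supremum.

### Relation to earlier work, and scope

For a known alternative and horizon, the second-order term is due to Strassen [Str62], and flattened likelihood ratios achieve its order by betting [Fo26b]. Tests that attain the exponent at each alternative go back to Hoeffding [Hoe65] and, on general alphabets, to [ZG91]. Uniform attainment can fail [MSW20]. The general formulas for the worst-case exponent are limits over the sample size [BBH17, DS26]. The composite second-order results we know concern finitely many alternatives or finite alphabets [HM14, TH18, HRK24]. We know of no earlier two-sided description of the gap for general classes.

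The proofs owe several ideas to other work.

* Without its first entry, $J_t$ is the Fernique–Talagrand integral [Tal87]. Liu [Liu26] showed that a truncated rate–distortion integral governs Gaussian entropic transport; see also [CR26]. These are the Gaussian precursors of Proposition 3.4.
* The proof of that proposition follows the strategy of Zadik's Bayesian proof of the majorizing measure theorem [Zad26], extended to Bernoulli processes in [LZ26]. The minimax step comes from [Liu25], and the bound on mutual information from [HO97].
* Chaining with averages over a prior appears in [AB07]. Mixing over the size of the bet follows [RS70].

The new steps are a contamination path that makes the interpolation work for i.i.d. sampling, the extraction of a single prior from a sequential test, and the martingale that matches it.

Proofs are in Appendix A. The classical results they use are stated in Appendix B.

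## 2 Setup and notation

### 2.1 Tests and alternatives

**Definition 2.1 (The setting).** Let $P_0$ be a law on a measurable space. Write $P_0f=\int f\,dP_0$, let $\|\cdot\|$ be the $L^2(P_0)$ norm, and put $\Lambda(f)=\log P_0e^f$. Let $\mathcal H_1$ be a nonempty set of laws $Q\ne P_0$, each equivalent to $P_0$, with $\log\frac{dQ}{dP_0}\in L^2(P_0)$. Put
$$D(Q)=\mathrm{KL}(P_0\|Q),\qquad g_Q=\log\tfrac{dQ}{dP_0}+D(Q),\qquad \sigma(Q)=\|g_Q\|,$$
so that $P_0g_Q=0$ and $\Lambda(g_Q)=D(Q)$. Let $\mathcal G=\{g_Q:Q\in\mathcal H_1\}$ and $\mathcal G_0=\mathcal G\cup\{0\}$. We identify $Q$ with $g_Q$.

The laws of the data are $\mathbb P_0$ and $\mathbb P_Q$, and $\mathcal F_t$ is generated by $X_1,\dots,X_t$. We write
$$S_t(f)=\sum_{n\le t}f(X_n),\qquad \ell=\log\tfrac1\alpha,\qquad \mathrm{LL}(x)=\log(e+\log x)\quad(x\ge1).$$

A *sequential test* of level $\alpha\in(0,1)$ is a stopping time $\tau$, possibly randomised independently of the data, with $\mathbb P_0(\tau<\infty)\le\alpha$. A *test at horizon $t$* of level $\alpha$ is an $\mathcal F_t$-measurable acceptance probability $a\in[0,1]$ with $\mathbb E_0a\ge1-\alpha$. Its gap is
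$$\log\mathbb E_Qa+tD(Q)=\log\mathbb E_0\big[a\,e^{S_t(g_Q)}\big].\tag{2.1}$$

If $a\in[0,1]$ has $\mathbb Ea\ge p>0$ and $Y$ is square integrable, then
$$\log\mathbb E[a\,e^Y]\ \ge\ \mathbb EY-\sqrt{\operatorname{Var}(Y)/p}-\log\tfrac1p .\tag{2.2}$$
This is Jensen's inequality under the law with density $a/\mathbb Ea$, followed by Cauchy–Schwarz. With $Y=S_t(g_Q)$ it gives the ceiling $D(Q)$.

### 2.2 The hypothesis and the integral

**Hypothesis 2.2 (Exponential moments of the increments).** There is $\kappa\in[1,\infty)$ such that
$$P_0\big[(g-h)^2e^{2\max\{|g|,|h|\}}\big]\le\kappa\,\|g-h\|^2\qquad\text{for all }g,h\in\mathcal G_0 .$$

This is assumed from now on. Constants $c,C>0$ depend only on $\kappa$ and may change from line to line.

**Example 2.3.** If $|\log\frac{dQ}{dP_0}|\le b$ on $\mathcal H_1$, then $|g_Q|\le2b$, and $\kappa=e^{4b}$ works. If $P_0=N(0,1)^{\otimes\mathbb N}$ and $\mathcal H_1$ is any set of shifts by vectors $\theta$ with $\|\theta\|_2\le b$, then $g_Q=\langle\theta,\cdot\rangle$, and Cauchy–Schwarz gives $\kappa=4e^{4b^2}$.

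**Lemma 2.4 (What the hypothesis supplies).** Let $g,h\in\mathcal G_0$ and $s\in[0,1]$, and put $p_{s,g}=1-s+se^g$. Then:

(a) $\|g\|\le\sqrt\kappa$;

(b) $\Lambda(s(g-h))\le\frac12\kappa s^2\|g-h\|^2$;

(c) $\|e^g-e^h\|^2\le\kappa\|g-h\|^2$;

(d) $\|\sqrt{p_{s,g}}-\sqrt{p_{s,h}}\|^2\ge\frac{s^2}{4\kappa}\|g-h\|^2$.

**Definition 2.5 (The truncated integral).** A *prior* is a countably supported probability measure $\mu$ on $\mathcal G_0$. Let $B(g,\varepsilon)$ be the closed ball in $\mathcal G_0$, and write $H(\varepsilon)=\log\frac1{\mu(B(g,\varepsilon))}\in[0,\infty]$. For $\eta>0$ put
$$J_t^\eta(\mu,g)=\int_0^\eta\min\big\{t\varepsilon,\sqrt{tH(\varepsilon)}\big\}\,d\varepsilon,\qquad J_t(\mu,Q)=J_t^{\sigma(Q)}(\mu,g_Q).$$

Clearly $J_t^\eta\le t\eta^2/2$, and $J_T^\eta\le J_t^\eta\le2J_T^\eta$ for $T\le t\le2T$. Mixing priors has an additive cost:
$$\nu\ge p\mu\quad\Longrightarrow\quad J_t^\eta(\nu,g)\le J_t^\eta(\mu,g)+\eta\sqrt{t\log(1/p)} .\tag{2.3}$$

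**Lemma 2.6 (The integral as an average of radii).** For $s\in(0,1]$ let
$$\varepsilon(s)=\min\big\{\eta,\ \inf\{\varepsilon>0:H(\varepsilon)\le s^2t\varepsilon^2\}\big\}.$$
Then $\varepsilon(\cdot)$ is nonincreasing, $H(\varepsilon(s))\le s^2t\,\varepsilon(s)^2$ whenever $\varepsilon(s)<\eta$, and
$$2J_t^\eta(\mu,g)=t\int_0^1\varepsilon(s)^2\,ds .$$

## 3 The chaining principle

We give the upper bound first, then the converse at one horizon, and then the theorem that joins them.

### 3.1 One link

**Definition 3.1 (The mixture over pairs).** For a prior $\nu$ and a probability measure $w$ on $(0,1]$ put
$$W_t^{\nu,w}=\sum_{h,h'}\nu(h)\nu(h')\int\exp\Big(\beta S_t(h-h')-t\Lambda\big(\beta(h-h')\big)\Big)\,w(d\beta).$$
This is a nonnegative $\mathbb P_0$-martingale started at $1$. For $h=g_Q$ and $h'=g_{Q'}$, the bet at each step is $(dQ/dQ')^\beta$ divided by its null mean.

Define $w_*$ by $w_*((0,\beta])=1/\mathrm{LL}(1/\beta)$. The *martingale of a prior* $\mu$ is
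$$W^\mu:=W^{(\mu+\delta_0)/2,\;w_*}.$$
It depends on neither the horizon, the level nor $\kappa$.

For $B\subseteq\mathcal G_0$ with $\nu(B)>0$, write $m_B=\sum_{h\in B}\nu(h)h/\nu(B)$. The series converges absolutely $P_0$-a.e., by Lemma 2.4(a).

**Lemma 3.2 (One link).** Let $B,B'$ have positive $\nu$-mass. Let $I=(\beta_-,\beta_+]\subseteq(0,1]$ have $\beta_->0$ and $w(I)>0$. Suppose that $\Lambda(\beta(h-h'))\le v$ on $I\times B\times B'$. Then, almost surely on $\{W^{\nu,w}_t\le1/\alpha\}$,
$$S_t(m_B-m_{B'})\le\frac1{\beta_-}\Big(tv+\log\frac1{\alpha\,\nu(B)\nu(B')w(I)}\Big).$$

### 3.2 The chain

**Proposition 3.3 (Chaining to an anchor).** Let $u$ be an atom of a prior $\nu$, let $\eta\in(0,\sqrt\kappa]$, and put $\ell_u=\ell+\log\frac1{\nu(u)}$. For all $g\in B(u,\eta)$,
$$\log\mathbb E_0\big[e^{S_t(g-u)}\mathbf 1\{W_t^{\nu,w}\le1/\alpha\}\big]\le CJ_t^\eta(\nu,g)+C\eta\sqrt{tL}$$
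holds in each of the following cases:

(a) $w=w_*$ and $L=\ell_u+\mathrm{LL}(t)$;

(b) $w$ is a suitable measure depending only on $(t,\eta,\ell_u)$, and $L=\ell_u+1$.

### 3.3 The converse at one horizon

The converse uses a version of $J_t$ that is convex in the prior:
$$\mathcal L_n(\mu,g)=-\log\sum_h\mu(h)e^{-n\|g-h\|^2},\qquad \tilde J_t(\mu,g)=\int_0^1\mathcal L_{s^2t}(\mu,g)\,\frac{ds}{s^2}.$$
The map $n\mapsto\mathcal L_n$ is concave on $[0,\infty)$ and vanishes at $0$.

**Proposition 3.4 (Soft maxima of the empirical process).** Let $\pi$ be a finitely supported prior whose atoms have norm at most $\eta\le\sqrt\kappa$. Put $\varphi_t=\log\sum_h\pi(h)e^{S_t(h)}$. Then
$$\mathbb E_0\varphi_t\ \ge\ 2^{-13}\kappa^{-5}\sum_g\pi(g)\tilde J_t(\pi,g)-\kappa^{3/2}\eta\sqrt t,\qquad \operatorname{Var}_0(\varphi_t)\le\kappa\eta^2t .$$

**Proposition 3.5 (A test yields a prior).** Let $\emptyset\ne\mathcal G'\subseteq\mathcal G\cap B(0,\eta)$ with $\eta\le\sqrt\kappa$. Let $a\in[0,1]$ be $\mathcal F_t$-measurable with $\mathbb E_0a\ge p>0$. Then some finitely supported prior $\mu$ on $\mathcal G'$ satisfies
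$$c\sup_{g\in\mathcal G'}J_t^\eta(\mu,g)\ \le\ \sup_{g\in\mathcal G'}\log\mathbb E_0\big[a\,e^{S_t(g)}\big]+C\eta\sqrt{t/p}+\log\tfrac1p .$$

### 3.4 The characterisation

**Theorem 3.6 (Attainable type-II errors).** Assume Hypothesis 2.2. There are $c,C>0$, depending only on $\kappa$, such that the following hold.

(a) *(Every prior is attained.)* Let $\mu$ be a prior and let $\tau_\alpha$ be the rejection time of $W^\mu$. For all $\alpha\in(0,1)$, $t\in\mathbb N$ and $Q\in\mathcal H_1$,
$$\mathbb P_Q(\tau_\alpha>t)\le\mathbb P_Q\big(W^\mu_t\le\tfrac1\alpha\big)\le\exp\Big(-tD(Q)+CJ_t(\mu,Q)+C\sigma(Q)\sqrt{t\,(\ell+\mathrm{LL}(t))}\Big).$$

(b) *(Every test is bounded by a prior.)* For every sequential test $\tau$ of level at most $\frac12$ there is a prior $\mu$ such that, for all $t\in\mathbb N$ and $Q\in\mathcal H_1$,
$$\mathbb P_Q(\tau>t)\ge\exp\Big(-tD(Q)+cJ_t(\mu,Q)-C\sigma(Q)\sqrt{t\,\mathrm{LL}(t)}-C\Big).$$

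Feeding the prior of (b) into (a) gives the following.

**Corollary 3.7 (Mixtures over pairs suffice).** For every sequential test $\tau$ of level at most $\frac12$ there is a prior $\mu$ whose rejection times satisfy, for all $\alpha,t,Q$,
$$r_t(\tau_\alpha,Q)\le C\,r_t(\tau,Q)_++C\sigma(Q)\sqrt{t\,(\ell+\mathrm{LL}(t))}+C .$$

The iterated logarithm in Theorem 3.6(a) is forced by the law of the iterated logarithm. When it dominates $J_t$, the martingale $W^\mu$ attains the best constant available to a test that knows $Q$.

**Proposition 3.8 (The remainder).** For every $Q\in\mathcal H_1$ and every sequential test $\tau$ of level less than $1$,
$$\limsup_{t\to\infty}\frac{r_t(\tau,Q)}{\sigma(Q)\sqrt{2t\,\mathrm{LL}(t)}}\ge1 .$$
Equality holds for the rejection times of $W^\mu$ at every $Q$ with $J_t(\mu,Q)=o(\sqrt{t\,\mathrm{LL}(t)})$.

**Remark 3.9 (Reading the integral).** At each resolution $\varepsilon$ a test has two options. It can monitor the directions in which the alternatives differ at that resolution, at the cost $\sqrt{tH(\varepsilon)}\,d\varepsilon$ of a union bound. Or it can ignore them and forgo evidence of order $t\varepsilon\,d\varepsilon$. The integral takes the cheaper option at each scale. Part (b) shows that no test does essentially better.

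## 4 The regimes

Let $\bar\sigma=\sup_Q\sigma(Q)$ and $D_*=\inf_QD(Q)$. With $a$ ranging over tests at horizon $t$ of level $\alpha$, define the minimax gap and the minimax type-II error by
$$R_t(\alpha)=\inf_a\sup_{Q\in\mathcal H_1}\big(\log\mathbb E_Qa+tD(Q)\big),\qquad \gamma_t^*(\alpha)=\inf_a\sup_{Q\in\mathcal H_1}\mathbb E_Qa .$$
Thus $\log\gamma^*_t\le-tD_*+R_t$, with equality when $D$ is constant on $\mathcal H_1$. Put
$$\Gamma_t=\inf_\mu\sup_{Q\in\mathcal H_1}J_t(\mu,Q).$$
In asymptotic statements, $\alpha$ and $\mathcal H_1$ are fixed and the implied constants may depend on them.

**Theorem 4.1 (The minimax gap).** Assume Hypothesis 2.2.

(a) For all $t\in\mathbb N$ and $\alpha\in(0,1)$,
$$c\,\Gamma_t-C\bar\sigma\sqrt{\tfrac t{1-\alpha}}-\log\tfrac1{1-\alpha}\ \le\ R_t(\alpha)\ \le\ C\,\Gamma_t+C\bar\sigma\sqrt{t(1+\ell)} .$$

(b) There is one prior $\mu$ such that, for all $t,\alpha,Q$,
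$$\log\mathbb P_Q(W_t^\mu\le1/\alpha)+tD(Q)\le C\,\Gamma_t+C\bar\sigma\sqrt{t\,(\ell+\mathrm{LL}(t))}.$$

### 4.1 When the ceiling is reached

**Corollary 4.2.** Under Hypothesis 2.2, for each $\alpha\in(0,1)$ the following are equivalent.

(i) $\mathcal G$ is totally bounded in $L^2(P_0)$.

(ii) $R_t(\alpha)=o(t)$.

(iii) For every nonempty $\mathcal H'\subseteq\mathcal H_1$, some test supermartingale satisfies
$$\lim_{t\to\infty}-\frac1t\log\sup_{Q\in\mathcal H'}\mathbb P_Q(W_t\le1/\alpha)=\inf_{Q\in\mathcal H'}D(Q).$$

If they hold, one martingale $W^\mu$ serves in (iii) for all $\mathcal H'$ and all $\alpha$.

### 4.2 The square-root regime

Let $(Z_g)_{g\in\mathcal G}$ be the centred Gaussian process with covariance $P_0(gh)$. Its expected supremum is understood as a supremum over finite subsets. Call $\mathcal G$ *pregaussian* if it is totally bounded and $Z$ has a version with uniformly continuous paths. In that case put, for $\mathcal G'\subseteq\mathcal G$,
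$$q_\alpha(\mathcal G')=\inf\Big\{x:\ \mathbb P\Big(\sup_{g\in\mathcal G'}Z_g\le x\Big)\ge1-\alpha\Big\}.$$

**Theorem 4.3 (Strassen's expansion for a composite alternative).** Assume Hypothesis 2.2.

(a) If $\mathbb E\sup_{\mathcal G}Z=\infty$, then $R_t(\alpha)/\sqrt t\to\infty$. Otherwise $R_t(\alpha)=O(\sqrt t)$, and one martingale $W^\mu$ gives equality in Proposition 3.8 at every $Q\in\mathcal H_1$.

(b) If $\mathcal G$ is pregaussian, then $R_t(\alpha)=q_\alpha(\mathcal G)\sqrt t+o(\sqrt t)$.

(c) If $\mathcal G$ is pregaussian and compact, and $\mathcal G_*=\{g_Q:D(Q)=D_*\}$, then
$$\log\gamma^*_t(\alpha)=-tD_*+q_\alpha(\mathcal G_*)\sqrt t+o(\sqrt t).$$

No uniform central limit theorem over $\mathcal G$ is assumed. The finest scales are left unmonitored, so the empirical process need not be controlled there.

### 4.3 The polynomial regime

Let $N(\varepsilon)$ be the least number of closed $\varepsilon$-balls centred in $\mathcal G$ that cover $\mathcal G$.

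**Corollary 4.4.** Assume Hypothesis 2.2 and $\log N(\varepsilon)\asymp\varepsilon^{-p}$ as $\varepsilon\downarrow0$, with $p>2$. Then $R_t(\alpha)\asymp t^{p/(p+2)}$, and one test martingale attains this order at all horizons.

**Example 4.5 (Hölder alternatives).** Let $P_0$ be uniform on $[0,1]^d$. Let $\mathcal H_1$ consist of the laws with density proportional to $e^f$, for $f$ in a fixed Hölder ball of smoothness $\rho$ centred at $0$, that satisfy $D(Q)\ge\delta$. For every sufficiently small $\delta>0$,
$$\log\gamma_t^*(\alpha)=-t\delta+\begin{cases}q_\alpha(\mathcal G_*)\sqrt t+o(\sqrt t),&\rho>d/2,\\[2pt] \Theta\big(t^{d/(2\rho+d)}\big),&\rho<d/2.\end{cases}$$

### 4.4 The regimes at a glance

| Class $\mathcal G$, under Hypothesis 2.2 | Minimax gap at a fixed horizon | Gap of one martingale at all horizons |
|---|---|---|
| not totally bounded | $\asymp t$ | $\asymp t$ in the worst case |
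| $\log N(\varepsilon)\asymp\varepsilon^{-p}$, $p>2$ | $\asymp t^{p/(p+2)}$ | $\asymp t^{p/(p+2)}$ in the worst case |
| $\mathbb E\sup Z<\infty$ | $O(\sqrt t)$ | $\sigma(Q)\sqrt{2t\log\log t}$ at each $Q$, in the sense of Proposition 3.8 |
| pregaussian | $q_\alpha(\mathcal G)\sqrt t+o(\sqrt t)$ | as in the previous row |

## 5 Discussion

**Remark 5.1 (The constants must depend on the tails).** Let $P_0$ be uniform on $[0,1]$ and let $\delta$ be a small rational. Let $\mathcal H_1$ consist of the laws $\frac12P_0+\frac12P_0(\cdot\mid A)$ with $P_0(A)=\delta$. Both $D$ and $\sigma$ are constant on $\mathcal H_1$, and $D\to\log2$ while $\sigma\to0$ as $\delta\downarrow0$.

Take for $A$ a random union of $\delta n$ out of $n$ equal intervals. As $n\to\infty$, the averaged density of $t$ observations tends to $1$ almost everywhere, hence in $L^1$. Therefore $R_t(\alpha)\ge tD+\log(1-\alpha)$, although $\Gamma_t\le t\sigma^2/2$. So Theorem 4.1 cannot hold with universal constants.

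**Remark 5.2 (What is not settled).** The null is simple and the observations are i.i.d. Theorem 3.6 determines the gap only up to constant factors and its remainder. In particular it does not locate detection thresholds, where the gap is comparable to $tD(Q)$. We have not optimised the dependence on $\kappa$, and we make no claim about the cost of computing $W^\mu$.

## Appendix A. Deferred proofs

### A.1 The two preliminary lemmas

*Proof of Lemma 2.4.* Write $M=\max\{|g|,|h|\}$.

(a) We have $\|g\|^4\le P_0g^4\le P_0[g^2e^{2|g|}]\le\kappa\|g\|^2$.

(b) Use $e^y\le1+y+\frac12y^2e^{|y|}$, together with $P_0(g-h)=0$ and $|g-h|\le2M$.

(c) Use $|e^g-e^h|\le|g-h|e^M$.

(d) The derivative of $y\mapsto\sqrt{1-s+se^y}$ is at least $\frac s2e^{-|y|}$. So the left side is at least $\frac{s^2}4P_0[(g-h)^2e^{-2M}]$. By Cauchy–Schwarz,
$$\|g-h\|^4\le P_0[(g-h)^2e^{2M}]\;P_0[(g-h)^2e^{-2M}]\le\kappa\|g-h\|^2\,P_0[(g-h)^2e^{-2M}].\qquad\square$$

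*Proof of Lemma 2.6.* The function $H$ is nonincreasing and right-continuous, which gives the first two claims. For $0<\varepsilon<\eta$ it also shows that $\varepsilon(s)>\varepsilon$ if and only if $s<\varepsilon^{-1}\sqrt{H(\varepsilon)/t}$. Hence
$$t\int_0^1\varepsilon(s)^2ds=t\int_0^\eta2\varepsilon\min\big\{1,\varepsilon^{-1}\sqrt{H(\varepsilon)/t}\big\}\,d\varepsilon=2J_t^\eta(\mu,g).\qquad\square$$

### A.2 The link and the chain

*Proof of Lemma 3.2.* Restrict the mixture to $I\times B\times B'$ and apply Jensen's inequality. With $\bar\beta\ge\beta_-$ the mean of $w(\cdot\mid I)$,
$$\log W_t^{\nu,w}\ge\log\big(\nu(B)\nu(B')w(I)\big)+\bar\beta S_t(m_B-m_{B'})-tv .$$
On the stated event the left side is at most $\ell$. Since $v\ge0$, the resulting bound on $\bar\beta S_t(m_B-m_{B'})$ is nonnegative. Dividing by $\bar\beta\ge\beta_-$ gives the claim. $\square$

*Proof of Proposition 3.3.* If $t\eta^2\le L$, then for any $w$ the left side is at most $t\Lambda(g-u)\le\kappa t\eta^2/2\le\kappa\eta\sqrt{tL}$. Otherwise choose the integer $K\ge0$ with
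$$2^K\le\eta\sqrt{t/L}<2^{K+1}.\tag{A.1}$$

*The chain.* Write $J=J^\eta_t(\nu,g)$ and $s_k=2^{-k}$. Using Lemma 2.6 for $\nu$, put $\varepsilon_k=\varepsilon(s_k)$ for $0\le k\le K$, and put $\varepsilon_{K+1}=\eta$. This sequence is nondecreasing. Since $\varepsilon(\cdot)$ is nonincreasing,
$$t\varepsilon_0^2\le2J,\qquad\sum_{k\le K}s_kt\varepsilon_k^2\le4J .$$
Let $B_k=B(g,\varepsilon_k)$ if $\varepsilon_k<\eta$, and $B_k=\{u\}$ otherwise. In both cases
$$B_k\subseteq B(g,\varepsilon_k),\qquad\log\tfrac1{\nu(B_k)}\le s_k^2t\varepsilon_k^2+\log\tfrac1{\nu(u)} .$$

Apply Lemma 3.2 to $B_k$, $B_{k+1}$ and $I_k=(s_{k+1},s_k]$. Lemma 2.4(b) allows $v=8\kappa s_{k+1}^2\varepsilon_{k+1}^2$. On $\{W_t^{\nu,w}\le1/\alpha\}$ we obtain
$$S_t(m_{B_k}-m_{B_{k+1}})\le13\kappa\,s_{k+1}t\varepsilon_{k+1}^2+2^{k+1}\Big(2\ell_u+\log\tfrac1{w(I_k)}\Big).$$
Since $m_{B_{K+1}}=u$, summing over $k\le K$ gives
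$$S_t(m_{B_0}-u)\le52\kappa J+7\kappa\,2^{-K}t\eta^2+\sum_{k\le K}2^{k+1}\Big(2\ell_u+\log\tfrac1{w(I_k)}\Big).\tag{A.2}$$

*The weights.* Under $w_*$, the variable $y=\log\frac1\beta$ has density $\big((e+y)\log^2(e+y)\big)^{-1}$. Hence $w_*(I_k)\ge(k+4)^{-3}$. As $2^K\le\sqrt{\kappa t}$, we get $\log\frac1{w_*(I_k)}\le C\,\mathrm{LL}(t)$ for $k\le K$. In case (b), take any $w$ with $w(I_k)\ge2^{k-K-1}$ for $k\le K$.

In both cases the last sum in (A.2) is at most $C2^KL$. By (A.1), the right side of (A.2) is then at most $CJ+C\eta\sqrt{tL}$.

*The unmonitored part.* By convexity and Lemma 2.4(b),
$$\mathbb E_0e^{S_t(g-m_{B_0})}\le e^{\kappa t\varepsilon_0^2/2}\le e^{\kappa J}.$$
Writing $g-u=(g-m_{B_0})+(m_{B_0}-u)$ completes the proof. $\square$

### A.3 Soft maxima

*Proof of Proposition 3.4.* All sums over $g$ and $h$ run over the support of $\pi$.

*Step 1: a contamination path.* Fix $s\in[0,\frac12]$ and draw $G\sim\pi$. Given $G=g$, let $\xi$ be a Poisson sample with intensity $t\,p_{s,g}\,dP_0$. Write
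$$\xi(h)=\sum_{x\in\xi}h(x),\qquad c_h=P_0e^h-1,\qquad\lambda=e^G,\qquad\hat\lambda=\mathbb E_s[\lambda\mid\xi].$$
Here $\lambda$ and $\hat\lambda$ are random functions of $x$, and $P_0$ integrates over $x$.

For a symmetric function $\Phi_s$ of the sample,
$$\mathbb E_s\Phi_s=\sum_g\pi(g)\,e^{-t(1+sc_g)}\sum_{n\ge0}\frac{t^n}{n!}\int\Phi_s(x_1,\dots,x_n)\prod_{i\le n}p_{s,g}(x_i)\,dP_0^{\otimes n}.$$
Termwise differentiation gives
$$\frac d{ds}\mathbb E_s\Phi_s=\mathbb E_s\partial_s\Phi_s+t\,\mathbb E_s\int(\lambda(x)-1)\big(\Phi_s(\xi+\delta_x)-\Phi_s(\xi)\big)\,P_0(dx).\tag{A.3}$$
To justify this, put $b=\max_h|h|$. Hypothesis 2.2 gives $P_0e^{2b}<\infty$, and both $p_{s,g}$ and $|\partial_sp_{s,g}|$ are at most $e^b$. For every $\Phi_s$ used below, $|\Phi_s|+|\partial_s\Phi_s|$ is bounded by a multiple of $1+\xi(e^b)$, uniformly in $s\le\frac12$. Dominated convergence therefore applies, and the derivative is continuous.

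Let $G'$ be a conditionally independent copy of $G$ given $\xi$, and put $m(s)=\mathbb E_s\|G-G'\|^2$.

*Step 2: the free energy.* Let
$$F(s)=\mathbb E_s\log\sum_h\pi(h)e^{\xi(h)-stc_h}.$$
Let $\tilde\lambda$ be the average of $e^h$ under weights proportional to $\pi(h)e^{\xi(h)-stc_h}$. By (A.3),
$$F'(s)=t\,\mathbb E_sP_0\big[(\lambda-1)\log\tilde\lambda-\tilde\lambda+1\big].$$
Since $P_0h=0$, Jensen's inequality gives $P_0\log\tilde\lambda\ge0$. We may also replace $\lambda$ by $\hat\lambda$, by conditioning on $\xi$.

Put $\psi(y)=y\log y-y+1$. As $z\mapsto\hat\lambda\log z-z+1$ is maximal at $z=\hat\lambda$,
$$F'(s)\le t\,\mathbb E_sP_0\psi(\hat\lambda)=t\,\mathbb EP_0\psi(\lambda)-t\,\mathbb E_sP_0\big[\lambda\log(\lambda/\hat\lambda)-\lambda+\hat\lambda\big].$$
The last integrand is at least $(\sqrt\lambda-\sqrt{\hat\lambda})^2$. No function of $\xi$ predicts $\sqrt\lambda$ with mean squared error below $\frac12\mathbb E_s\|e^{G/2}-e^{G'/2}\|^2$, the error of the posterior mean. Lemma 2.4(d) with $s=1$ now gives
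$$F'(s)\le t\,\mathbb EP_0\psi(\lambda)-\frac{t\,m(s)}{8\kappa}.\tag{A.4}$$

Let $\mathcal I(s)$ be the mutual information between $G$ and $\xi$. Applying (B.1) with the posterior gives
$$F(s)\ge\mathbb E_s[\xi(G)-stc_G]-\mathcal I(s)=st\,\mathbb EP_0\psi(\lambda)-\mathcal I(s).\tag{A.5}$$

*Step 3: the derivative of the information.* Relative to $s=0$, the likelihood of $h$ is
$$U_{s,h}=e^{-stc_h}\prod_{x\in\xi}p_{s,h}(x).$$
With $U_s=\sum_h\pi(h)U_{s,h}$ we have $\mathcal I(s)=\mathbb E_s\log U_{s,G}-\mathbb E_s\log U_s$.

Apply (A.3) to both terms, conditionally on $G$ for the first. The scores have mean zero, and adding a point $x$ multiplies $U_s$ by $1-s+s\hat\lambda(x)$. Hence
$$\mathcal I'(s)=t\,\mathbb E_sP_0\big[\chi(\lambda)-\chi(\hat\lambda)\big],\qquad\chi(y)=(y-1)\log(1-s+sy).$$
Identities of this kind are standard for Poisson channels [AW12].

With $p=1-s+sy\ge\frac12$, we have $\chi''(y)=s/p+s/p^2\in[0,6s]$. Taylor's formula and Lemma 2.4(c) give
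$$0\le\mathcal I'(s)\le3st\,\mathbb E_s\|\lambda-\hat\lambda\|^2=\tfrac32st\,\mathbb E_s\|e^G-e^{G'}\|^2\le2\kappa st\,m(s).\tag{A.6}$$

*Step 4: integration.* Put $s_0=1/(32\kappa^2)$. By (A.6), $t\,m(s)/(8\kappa)\ge2s_0\mathcal I'(s)/s$. Integrate (A.4) over $[0,s_0]$ and use (A.5) at $s_0$. The terms containing $\psi$ cancel, and $\mathcal I(0)=0$, so
$$F(0)\ge\int_0^{s_0}\Big(\frac{2s_0}s-1\Big)\mathcal I'(s)\,ds\ge s_0\int_0^{s_0}\frac{\mathcal I'(s)}s\,ds\ge s_0\int_0^{s_0}\frac{\mathcal I(s)}{s^2}\,ds.\tag{A.7}$$
The last inequality follows from Tonelli's theorem.

*Step 5: information and geometry.* As in [HO97], apply (B.1) to $h\mapsto\frac12\log U_{s,h}$ with the posterior, and then Jensen's inequality:
$$\mathcal I(s)\ge-\sum_g\pi(g)\log\sum_h\pi(h)\,\mathbb E_s\Big[\sqrt{U_{s,h}/U_{s,g}}\ \Big|\ G=g\Big].$$
The inner expectation equals $\exp(-\frac t2\|\sqrt{p_{s,g}}-\sqrt{p_{s,h}}\|^2)$. By Lemma 2.4(d),
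$$\mathcal I(s)\ge\sum_g\pi(g)\,\mathcal L_{s^2t/(8\kappa)}(\pi,g).$$
Insert this in (A.7) and rescale $s$ by $s_0$. By concavity, $\mathcal L_{\theta n}\ge\theta\mathcal L_n$ for $\theta:=s_0^2/(8\kappa)=2^{-13}\kappa^{-5}$. Therefore
$$F(0)\ge\theta\sum_g\pi(g)\tilde J_t(\pi,g).$$

*Step 6: a fixed sample size.* Let $\langle\cdot\rangle_n$ denote the average over $h$ with weights proportional to $\pi(h)e^{S_n(h)}$. Then
$$\varphi_{n+1}-\varphi_n=\log\langle e^{h(X_{n+1})}\rangle_n .$$
By Jensen's inequality and Lemma 2.4(b), this increment has mean in $[0,\kappa\eta^2/2]$.

Now $F(0)=\mathbb E_0\varphi_M$ for an independent Poisson variable $M$ of mean $t$. Hence
$$F(0)\le\mathbb E_0\varphi_t+\tfrac12\kappa\eta^2\,\mathbb E(M-t)_+\le\mathbb E_0\varphi_t+\kappa^{3/2}\eta\sqrt t ,$$
which proves the first claim.

The increment lies between $\langle h\rangle_n$ and $\langle e^h-1\rangle_n$, evaluated at $X_{n+1}$. Its square is thus at most $\langle h^2e^{2|h|}\rangle_n$, whose mean is at most $\kappa\eta^2$. Symmetry and the Efron–Stein inequality give the variance bound. $\square$

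### A.4 From a test to a prior

*Proof of Proposition 3.5.* Let $R=\sup_{\mathcal G'}\log\mathbb E_0[ae^{S_t(g)}]$, which is finite. With $\theta=2^{-13}\kappa^{-5}$, define $M$ by
$$\theta M=R+\log\tfrac1p+3\kappa^{3/2}\eta\sqrt{t/p}.$$
Every finitely supported $\pi$ on $\mathcal G'$ has $\log\mathbb E_0[ae^{\varphi_t}]\le R$. By (2.2) and Proposition 3.4,
$$0\le\sum_g\pi(g)\tilde J_t(\pi,g)\le M-\eta\sqrt t.\tag{A.8}$$
In particular $M\ge\eta\sqrt t>0$.

*A finite net.* Put $\delta^2=2M/t$. If $\pi$ is uniform on $n$ points at mutual distances greater than $\delta$, the sum in (A.8) is at least
$$\int_0^1-\log\Big(\tfrac1n+\big(1-\tfrac1n\big)e^{-s^2t\delta^2}\Big)\frac{ds}{s^2}.$$
This increases to $t\delta^2=2M$ as $n\to\infty$. Such sets therefore have bounded size. A largest one, $\mathcal N$, is a $\delta$-net of $\mathcal G'$.

*Minimax.* For probability vectors $\mu,\pi$ on $\mathcal N$, the function $\sum_u\pi(u)\tilde J_t(\mu,u)$ is linear in $\pi$ and convex in $\mu$. It is continuous because $0\le s^{-2}\mathcal L_{s^2t}\le4\eta^2t$. By the minimax theorem and (A.8),
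$$\min_\mu\max_{u\in\mathcal N}\tilde J_t(\mu,u)=\max_\pi\min_\mu\sum_u\pi(u)\tilde J_t(\mu,u)\le M .$$
Let $\mu$ be a minimiser. If $u\in\mathcal N$ and $\|g-u\|\le\delta$, then
$$\mathcal L_n(\mu,g)\le2n\delta^2+\mathcal L_{2n}(\mu,u)\le2n\delta^2+2\mathcal L_n(\mu,u).$$
Thus $\tilde J_t(\mu,g)\le6M$ on $\mathcal G'$.

*Back to balls.* In the notation of Lemma 2.6, let $0<\varepsilon<\varepsilon(s)$. Then $\mu(B(g,\varepsilon))\le e^{-s^2t\varepsilon^2}$. Splitting the sum that defines $\mathcal L$ at this ball gives $\mathcal L_{s^2t}(\mu,g)\ge s^2t\varepsilon^2-\log2$. Since also $\varepsilon(s)\le\eta$,
$$t\,\varepsilon(s)^2\le s^{-2}\mathcal L_{s^2t}(\mu,g)+\min\{s^{-2},t\eta^2\}.$$
Integrating gives $2J^\eta_t(\mu,g)\le6M+2\eta\sqrt t\le8M$. This is the claim with $c=\theta/4$. $\square$

### A.5 The characterisation

*Proof of Theorem 3.6.* (a) Apply Proposition 3.3(a) with $\nu=(\mu+\delta_0)/2$, $u=0$ and $\eta=\sigma(Q)$. Then use (2.1) and (2.3).

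(b) *Step 1: one test for each dyadic block of horizons.* For $T=2^i$, $i\ge0$, put
$$A_T=\{\mathbb P_0(\tau=\infty\mid\mathcal F_T)\ge\tfrac14\},\qquad\tilde r_T(g)=\log\mathbb E_0[\mathbf 1_{A_T}e^{S_T(g)}].$$
Since $\mathbb P_0(\tau=\infty)\ge\frac12$, we have $\mathbb P_0(A_T)\ge\frac14$.

Let $T\le t<2T$ and $g=g_Q$. On $A_T$, the conditional form of (2.2) gives
$$\mathbb E_0\big[\mathbf 1\{\tau>t\}\,e^{S_t(g)-S_T(g)}\mid\mathcal F_T\big]\ge\tfrac14e^{-2\|g\|\sqrt T}.$$
Hence $\tilde r_T(g)\le r_t(\tau,Q)+2\|g\|\sqrt T+\log4$. Also $\tilde r_T(g)\ge-2\|g\|\sqrt T-\log4$, by (2.2). Together these give
$$\tilde r_T(g)_+\le r_t(\tau,Q)+4\|g\|\sqrt T+2\log4.\tag{A.9}$$

*Step 2: the prior.* For integers $i,j,k\ge0$ put $\eta_j=2^{-j}\sqrt\kappa$ and, with $T=2^i$,
$$\mathcal G_{ijk}=\{g\in\mathcal G:\ \|g\|\le\eta_j,\ \tilde r_T(g)\le2^k\eta_j\sqrt T\}.$$
Proposition 3.5 with $a=\mathbf 1_{A_T}$ gives a prior $\mu_{ijk}$ with
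$$J_T^{\eta_j}(\mu_{ijk},g)\le C(2^k\eta_j\sqrt T+1)\qquad(g\in\mathcal G_{ijk}).$$
If $\mathcal G_{ijk}$ is empty, take $\mu_{ijk}=\delta_0$. Set
$$\mu=\sum_{i,j,k\ge0}\frac{\mu_{ijk}}{(i+1)(i+2)(j+1)(j+2)\,2^{k+1}} .$$

*Step 3: verification.* Fix $t$ and $g=g_Q$. If $t\|g\|^2\le1$, then $J_t(\mu,Q)\le\frac12$ and $r_t(\tau,Q)\ge-\sqrt2-\log2$ by (2.2), so the claim holds.

Otherwise choose $i$ and $j$ with $T=2^i\le t<2T$ and $\eta_j/2<\|g\|\le\eta_j$. Let $k$ be least with $g\in\mathcal G_{ijk}$. Minimality gives
$$2^k\eta_j\sqrt T\le\eta_j\sqrt T+2\tilde r_T(g)_+ .$$
As $2^i\le t$ and $2^j\le\sqrt{\kappa t}$, the weight of $\mu_{ijk}$ in $\mu$ is at least $e^{-C\,\mathrm{LL}(t)-k}$. By (2.3) and $\sqrt k\le2^k$,
$$J_t(\mu,Q)\le2J_T^{\eta_j}(\mu,g)\le C\Big(2^k\eta_j\sqrt T+\eta_j\sqrt{T\,\mathrm{LL}(t)}+1\Big)\le C\Big(\tilde r_T(g)_++\|g\|\sqrt{t\,\mathrm{LL}(t)}+1\Big).$$
Insert (A.9) and solve for $r_t(\tau,Q)$. $\square$

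*Proof of Proposition 3.8.* Write $g=g_Q$ and $\sigma=\sigma(Q)$. Fix $\zeta\in(0,1)$ and put $b_t=(1-\zeta)\sigma\sqrt{2t\,\mathrm{LL}(t)}$. By the law of the iterated logarithm, the events $\{\tau>t,\ S_t(g)\ge b_t\}$ occur infinitely often with positive $\mathbb P_0$-probability. By Borel–Cantelli their probabilities exceed $t^{-2}$ infinitely often. At those times $r_t(\tau,Q)\ge b_t-2\log t$. Letting $\zeta\downarrow0$ proves the first claim.

For the second, fix $\eta\in(0,\sigma)$. The prior $\mu$ has an atom $u\in B(g,\eta)$, since otherwise $J_t(\mu,Q)\ge t\eta^2/2$. Necessarily $u\ne0$. Apply Lemma 3.2 with
$$B=\{u\},\quad B'=\{0\},\quad I=(\beta_t,(1+\eta)\beta_t],\quad\beta_t=\|u\|^{-1}\sqrt{2\,\mathrm{LL}(t)/t}.$$
Here $\log\frac1{w_*(I)}\sim\mathrm{LL}(t)$, and $\Lambda(\beta u)\sim\beta^2\|u\|^2/2$ as $\beta\to0$. So on $\{W_t^\mu\le1/\alpha\}$,
$$S_t(u)\le(1+o(1))(1+\eta)^2\|u\|\sqrt{2t\,\mathrm{LL}(t)},$$
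with a deterministic $o(1)$. Proposition 3.3(a) with anchor $u$, together with (2.3), now bounds the upper limit by $\big((1+\eta)^2(\sigma+\eta)+C\eta\big)/\sigma$. Let $\eta\downarrow0$. $\square$

### A.6 The minimax gap and the ceiling

*Proof of Theorem 4.1.* (a) The lower bound is Proposition 3.5 with $\mathcal G'=\mathcal G$, $\eta=\bar\sigma$ and $p=1-\alpha$.

For the upper bound, take any prior $\mu$ and put $\nu=(\mu+\delta_0)/2$. Balls around $g_Q$ of radius at least $\sigma(Q)$ contain $0$. Hence
$$J_t^{\bar\sigma}(\nu,g_Q)\le J_t(\mu,Q)+\bar\sigma\sqrt{t\log2}.$$
Apply Proposition 3.3(b) with $u=0$ and $\eta=\bar\sigma$. The test $\mathbf 1\{W_t^{\nu,w}\le1/\alpha\}$ has level $\alpha$ by Markov's inequality.

(b) Choose $\mu_i$ with $\sup_QJ_{2^i}(\mu_i,Q)\le\Gamma_{2^i}+\bar\sigma$, and put $\mu=\sum_{i\ge0}\frac{\mu_i}{(i+1)(i+2)}$. For $2^i\le t<2^{i+1}$, (2.3) gives
$$J_t(\mu,Q)\le2J_{2^i}(\mu,Q)\le2\Gamma_t+C\bar\sigma\sqrt{t\,\mathrm{LL}(t)}.$$
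Apply Theorem 3.6(a). $\square$

We record a packing bound. If $\mathcal G$ contains $n+1$ points at mutual distances greater than $2\varepsilon$, then
$$\Gamma_t\ge\tfrac12\min\{t\varepsilon^2,\ \varepsilon\sqrt{t\log n}\}.\tag{A.10}$$
Indeed, at least $n$ of the points have norm greater than $\varepsilon$. Their $\varepsilon$-balls are disjoint, so any prior gives one of them mass at most $1/n$. At its centre, $J_t\ge\int_0^\varepsilon\min\{tx,\sqrt{t\log n}\}\,dx$.

*Proof of Corollary 4.2.* Under (i), the uniform prior on a minimal $\varepsilon$-net gives $\Gamma_t\le t\varepsilon^2/2+\bar\sigma\sqrt{t\log N(\varepsilon)}$. Hence $\Gamma_t=o(t)$. Theorem 4.1 and (2.2) then give (ii), (iii) and the last sentence.

If (i) fails, there are $\varepsilon>0$ and an infinite $\mathcal H'\subseteq\mathcal H_1$ with mutual distances greater than $2\varepsilon$. Let $c$ be the constant of Theorem 4.1(a). Since $D$ is bounded, we may pass to an infinite subset on which $D$ varies by at most $c\varepsilon^2/4$.

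By (A.10), the class $\mathcal H'$ has $\Gamma_t\ge t\varepsilon^2/2$. Its minimax gap is therefore at least $ct\varepsilon^2/2-O(\sqrt t)$, so (ii) fails. Its worst-case exponent is at most $\inf_{\mathcal H'}D-c\varepsilon^2/4$, so (iii) fails. $\square$

### A.7 The square-root regime

*Proof of Theorem 4.3.* We begin with a lower bound. For finite $\mathcal N\subseteq\mathcal G$,
$$\mathbb P\big(\max_{\mathcal N}Z>x\big)>\alpha\quad\Longrightarrow\quad\liminf_tR_t(\alpha)/\sqrt t\ge x.\tag{A.11}$$
Indeed, by the central limit theorem there is $c_0>0$ such that, for large $t$, every test of level $\alpha$ has $\mathbb E_0[a\mathbf 1\{\max_{\mathcal N}S_t>x\sqrt t\}]\ge c_0$. Hence $\max_{\mathcal N}\mathbb E_0[ae^{S_t(g)}]\ge c_0e^{x\sqrt t}/|\mathcal N|$.

(a) Suppose $\liminf R_t/\sqrt t<x<\infty$. By (A.11), $\mathbb P(\max_{\mathcal N}Z\le x)\ge1-\alpha$ for every finite $\mathcal N$. Theorem B.3(d) and Chebyshev's inequality give $\mathbb E\max_{\mathcal N}Z\le x+\bar\sigma/\sqrt{1-\alpha}$. So $\mathbb E\sup Z<\infty$.

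Conversely, if $\mathbb E\sup Z<\infty$, Theorem B.3(a) gives a prior with $\sup_QJ_t(\mu,Q)=O(\sqrt t)$. Apply Theorem 4.1(a) and Proposition 3.8.

(b) Write $q=q_\alpha(\mathcal G)$. For $x<q$ some finite $\mathcal N$ satisfies the premise of (A.11), which gives the lower bound.

Now let $x>q$. The distribution function of $\sup Z$ is log-concave and tends to $1$. It is therefore strictly increasing wherever its value lies in $(0,1)$. So there is $\alpha'>0$ with
$$\mathbb P(\sup Z<x)>1-\alpha+\alpha'.\tag{A.12}$$
For small $\eta$, let $\mathcal N$ be an $\eta$-net of $\mathcal G$ of size $N(\eta)$, and put
$$\omega(\eta)=\mathbb E\sup_{\|g-h\|\le\eta}|Z_g-Z_h|.$$

For each $u\in\mathcal N$, Theorem B.3(a) gives a prior $\mu_u$ with $J_t^\eta(\mu_u,g)\le C\sqrt t\,\omega(\eta)$ on $\mathcal G\cap B(u,\eta)$. Apply Proposition 3.3(b) to $(\mu_u+\delta_u)/2$, with anchor $u$ and level $\alpha'/N(\eta)$. This gives an event $A_u\in\mathcal F_t$ with $\mathbb P_0(A_u^c)\le\alpha'/N(\eta)$ such that, on $\mathcal G\cap B(u,\eta)$,
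$$\log\mathbb E_0[\mathbf 1_{A_u}e^{S_t(g-u)}]\le\zeta(\eta)\sqrt t,\qquad\zeta(\eta):=C\omega(\eta)+C\eta\sqrt{1+\log(N(\eta)/\alpha')}.$$

Accept on the event
$$\big\{\max_{u\in\mathcal N}S_t(u)<x\sqrt t\big\}\cap\bigcap_{u\in\mathcal N}A_u .$$
By (A.12) and the central limit theorem, this test has level $\alpha$ for large $t$. Its gap is at most $(x+\zeta(\eta))\sqrt t$ on all of $\mathcal G$. By Theorem B.3(b), $\zeta(\eta)\to0$ as $\eta\downarrow0$. Let $\eta\downarrow0$ and then $x\downarrow q$.

(c) By Lemma 2.4(c), $D=\Lambda$ is continuous on $\mathcal G$, so $\mathcal G_*$ is nonempty. Part (b) for $\mathcal G_*$ gives the lower bound.

For the upper bound, let $x>q_\alpha(\mathcal G_*)$ and put $\mathcal G^\zeta=\{g_Q:D(Q)\le D_*+\zeta\}$. By compactness and continuity of the paths, $\sup_{\mathcal G^\zeta}Z\downarrow\sup_{\mathcal G_*}Z$ as $\zeta\downarrow0$. Using (A.12) for $\mathcal G_*$, choose $\zeta>0$ and $\alpha_1\in(0,\alpha)$ with $q_{\alpha_1}(\mathcal G^\zeta)\le x$.

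Part (b) gives two tests. The first has level $\alpha_1$ and gap at most $(x+o(1))\sqrt t$ on $\mathcal G^\zeta$. The second has level $\alpha-\alpha_1$ and gap at most $O(\sqrt t)$ on $\mathcal G$. The product of their acceptance probabilities has level $\alpha$. Its log type-II error is at most $-tD_*+(x+o(1))\sqrt t$ on $\mathcal G^\zeta$, and at most $-t(D_*+\zeta)+O(\sqrt t)$ elsewhere. Let $x\downarrow q_\alpha(\mathcal G_*)$. $\square$

### A.8 The polynomial regime

*Proof of Corollary 4.4.* Put $\varepsilon_t=t^{-1/(p+2)}$. Mix the uniform priors on minimal $2^{-j}$-nets with weights $2^{-j-1}$, $j\ge0$. The resulting prior has $H(\varepsilon)=O(\varepsilon^{-p})$ on $(0,\bar\sigma]$, uniformly over $\mathcal G$. Splitting the integral at $\varepsilon_t$ gives
$$\Gamma_t=O\big(t\varepsilon_t^2+\sqrt t\,\varepsilon_t^{1-p/2}\big)=O(t^{p/(p+2)}).$$
A maximal set with mutual distances greater than $2\varepsilon_t$ has at least $N(2\varepsilon_t)$ points, so (A.10) gives the matching lower bound. As $p/(p+2)>\frac12$, the remainders in Theorem 4.1 are negligible. $\square$

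*Proof of Example 4.5.* The log-likelihood ratios are uniformly bounded, so Hypothesis 2.2 holds. By Theorem B.4 and continuity of $D$, the class $\mathcal G$ is compact with $\log N(\varepsilon)=O(\varepsilon^{-d/\rho})$. Scaling $f$ towards $0$ shows that $D_*=\delta$. For $\rho>d/2$, apply Theorems B.3(c) and 4.3(c).

Let $\rho<d/2$. It suffices to show that $\mathcal G_*$ has entropy at least of order $\varepsilon^{-d/\rho}$. Corollary 4.4 for $\mathcal G$ then gives the upper bound, and for $\mathcal G_*$ the lower bound.

Write $D(f)$ for the divergence of the law with density proportional to $e^f$. Fix a smooth $f_0\ne0$, supported in $\{x_1<\frac12\}$, with Hölder norm at most half the radius of the ball. Let $\delta<D(f_0)$.

In $\{x_1>\frac12\}$ place order $n^d$ disjoint smooth bumps of mean zero, with width of order $1/n$ and height a small multiple of $n^{-\rho}$. Every signed sum $\phi$ of these bumps has Hölder norm at most half the radius. Greedy packing of the sign vectors gives $\exp(\Omega(n^d))$ such sums at mutual $L^2$ distances $\Omega(n^{-\rho})$.

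For large $n$ we have $D(\phi)<\delta<D(f_0+\phi)$, so $D(a_\phi f_0+\phi)=\delta$ for some $a_\phi\in[0,1]$. Since $f_0$ is uncorrelated with every $\phi$, the resulting points of $\mathcal G_*$ are at least as far apart as the sums themselves. $\square$

## Appendix B. Results quoted from the literature

**Theorem B.1 (Three inequalities).**

(a) *(Ville [Vil39].)* A nonnegative supermartingale started at $1$ ever exceeds $1/\alpha$ with probability at most $\alpha$.

(b) *(Gibbs variational inequality [BLM13, Ch. 4].)* For probability vectors $\pi,\pi'$ on a finite set and a real function $f$,
$$\log\sum_h\pi(h)e^{f(h)}\ge\sum_h\pi'(h)f(h)-\mathrm{KL}(\pi'\|\pi).\tag{B.1}$$

(c) *(Efron–Stein [BLM13, Ch. 3].)* Let $Y$ and $Y_1,\dots,Y_t$ be square-integrable functions of independent $X_1,\dots,X_t$, with $Y_i$ not depending on $X_i$. Then $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$.

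**Theorem B.2 (Minimax theorem and iterated logarithm).**

(a) *([Sio58].)* A continuous convex–concave function on a product of compact convex subsets of Euclidean spaces satisfies $\min\max=\max\min$.

(b) *([HW41].)* Sums $S_t$ of i.i.d. centred variables of variance $\sigma^2$ satisfy $\limsup S_t/\sqrt{2t\log\log t}=\sigma$ almost surely.

**Theorem B.3 (Gaussian processes).** Let $Z$ be the centred Gaussian process on $\mathcal T\subseteq L^2(P_0)$ with covariance $P_0(gh)$, and let $N(\varepsilon)$ be the covering number of $\mathcal T$.

(a) *(Talagrand [Tal87]; [LT91, Ch. 12].)* If $\mathbb E\sup Z<\infty$, there is a probability measure $\mu$ on $\mathcal T$, which may be taken discrete, with
$$\sup_g\int_0^\infty\sqrt{\log\tfrac1{\mu(B(g,\varepsilon))}}\,d\varepsilon\le C_0\,\mathbb E\sup Z,$$
where $C_0$ is universal.

(b) *(Sudakov; [LT91, Ch. 3].)* If $\mathcal T$ is pregaussian, then $\mathbb E\sup_{\|g-h\|\le\eta}|Z_g-Z_h|\to0$ and $\eta\sqrt{\log N(\eta)}\to0$ as $\eta\downarrow0$.

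(c) *(Dudley; [LT91, Ch. 11].)* If $\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon<\infty$, then $\mathcal T$ is pregaussian.

(d) *([BLM13, Ch. 3]; [Pré73].)* For finite $\mathcal T$, $\operatorname{Var}(\max Z)\le\max\|g\|^2$, and $x\mapsto\mathbb P(\max Z\le x)$ is log-concave. Log-concavity passes to countable suprema by taking limits.

These facts are used only for Theorem 4.3 and Example 4.5.

**Theorem B.4 (Hölder balls [KT59]).** A closed Hölder ball of smoothness $\rho$ on $[0,1]^d$ is compact in the supremum norm. Its $\varepsilon$-entropy in that norm is $O(\varepsilon^{-d/\rho})$.

## References

[AB07] J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.* 8, 2007.

[AW12] R. Atar, T. Weissman. Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Trans. Inf. Theory* 58, 2012.

[BBH17] M. Berta, F. Brandão, C. Hirche. On composite quantum hypothesis testing. arXiv:1709.07268.

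[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[CR26] Y. Chu, M. Raginsky. Upper and lower bounds on expected soft maxima of Gaussian processes. arXiv:2606.22611.

[DS26] R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

[Fo26a] P. Forré. Type-II error bounds for test supermartingales from lower-tail hypotheses. arXiv:2609.27766.

[Fo26b] P. Forré. The type-II error of test supermartingales: e-power versus the Chernoff–Stein exponent. arXiv:2609.27765.

[HM14] Y.-W. Huang, P. Moulin. Strong large deviations for composite hypothesis testing. *Proc. IEEE ISIT*, 2014.

[HO97] D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25, 1997.

[Hoe65] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36, 1965.

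[HRK24] K. V. Harsha, J. Ravi, T. Koch. On the second-order asymptotics of the Hoeffding test and other divergence tests. arXiv:2403.03537.

[HW41] P. Hartman, A. Wintner. On the law of the iterated logarithm. *Amer. J. Math.* 63, 1941.

[KT59] A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[Liu25] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

[Liu26] J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061.

[LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[LZ26] J. Liu, I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

[MSW20] M. Mosonyi, Z. Szilágyi, M. Weiner. On the error exponents of binary state discrimination with composite hypotheses. arXiv:2011.04645.

[Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

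[RS70] H. Robbins, D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41, 1970.

[Sio58] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

[Str62] V. Strassen. Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. Information Theory*, 1962.

[Tal87] M. Talagrand. Regularity of Gaussian processes. *Acta Math.* 159, 1987.

[TH18] M. Tomamichel, M. Hayashi. Operational interpretation of Rényi information measures via composite hypothesis testing against product and Markov distributions. *IEEE Trans. Inf. Theory* 64, 2018.

[Vil39] J. Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.

[Zad26] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

[ZG91] O. Zeitouni, M. Gutman. On universal hypotheses testing via large deviations. *IEEE Trans. Inf. Theory* 37, 1991.
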